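# Spectrum Cartography Along a Fixed Route: Near-Optimal Length and a $\log\log n$ Law for Straight Legs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrum cartography reconstructs a multi-band radio map, and the emitters that compose it, from few measurements. Under the block-term (LL1) model, the guarantees for moving sensors assume generic factors and no noise. Robust guarantees assume randomly scattered samples, which are expensive to visit. This paper asks what a fixed route must look like in order to work for *every* map in the model.

Consider an $n\times n$ grid on the unit square, $R$ emitters whose spatial loss fields have rank at most $L$, and one sensor that records all bands. For $LR\le n/2$ and $\varepsilon\le1/32$, the shortest such route has length $\min\{n,LR/\varepsilon^2\}$, up to factors polylogarithmic in $n$. Along this route, noiseless data determine every map exactly on all but an $\varepsilon^2$ fraction of the cells of each band, with no genericity, incoherence or amplitude assumption. For maps normalized to $[0,1]$, a semidefinite program attains root-mean-square error at most $\varepsilon$ plus three times the noise level. The individual emitters are recovered under an additional separation condition.

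We also determine how many straight legs such noise-stable recovery needs when $L$, $R$ and $\varepsilon$ are fixed. The answer is $\Theta(n)$ for axis-parallel legs, $\Theta(\log n)$ with a fixed positive number of oblique directions, and $\Theta(\log\log n)$ with unrestricted directions.

**Index Terms.** Spectrum cartography, radio map, block-term decomposition, moving sensor, tensor completion, deterministic sampling.

## I. Introduction

A radio map records received power over space and frequency. It is a superposition of emitter contributions, each the product of a spatial loss field (SLF) and a power spectral density (PSD). Zhang, Fu, Wang, Zhao and Hong [1] modeled the SLFs as low-rank matrices, which makes the map an LL1 tensor. They argued that random sensor deployment is often impractical, and studied sensors that move along a few rows and columns of the grid. Their identifiability results concern noiseless data and almost every choice of factors. Such results do not give an error bound over the model. For example, an SLF that vanishes on the chosen rows and columns is never seen.

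Later recovery bounds for radio maps allow noise, but they return to randomly placed sensors [2], [3]. In low-rank completion, about $n\rho/\varepsilon^2$ random entries give error $\varepsilon$ at rank $\rho$, up to logarithms [4], [5]. A moving sensor can tour such entries [6]. However, the tour has length of order $\sqrt{n\rho}/\varepsilon$ [7], which grows polynomially with the resolution.

Fixed sampling patterns have mainly been analyzed through their spectral gap [8], [9]. These analyses require at least order $\rho^2$ samples per row, and they ignore travel. Monotone expanders [10], [11] do fit on short routes, but the resulting bounds depend at least quadratically on the rank. Shortest sampling trajectories have been studied for bandlimited fields [12], [13]. To our knowledge, the corresponding question for low-rank fields has not been answered.

**Contributions.** We study two costs of a route: its length and its number of straight legs.

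1. We construct a route whose length is linear in $LR/\varepsilon^2$, up to logarithmic factors, and which serves all LL1 maps at once (Theorem 1). It supports exact recovery off a small set of cells and recovery in the decibel scale with outliers. For bounded maps it also supports polynomial-time recovery under arbitrary additive noise. No route is shorter by more than the logarithmic factors (Theorem 2).
2. For fixed rank and accuracy, the number of legs needed for stable recovery with $d$ oblique directions lies between $e^{-Cd}\log n$ and $C(d+e^{-cd}\log n)$ (Theorem 3). The optimum over all directions is $\Theta(\log\log n)$, whereas slab sampling needs $\Theta(n)$ legs.

Several ingredients are borrowed. The pattern in Theorem 1 is the iterated random 2-lift of Bilu and Linial [14], and Appendix A uses the sampling argument behind margin bounds [15]. The new step is Lemma 1. It transfers counting arguments to this pattern one scale at a time and uses no spectral gap.

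Theorem 3 is closest to Klawe's theorem [16] that finitely many rational affine maps in one dimension do not give expanders. Related obstructions for solvable groups appear in [17]. Our construction follows the semidirect-product idea of [19], [20], where iterated logarithms arise for finite groups, and it uses random generators as in [18]. We obtain matching orders for arbitrary real lines at finite resolution.

**Notation.** Tensors are underlined, and $X_k$ is the $k$th frontal slab of $\underline X$. The outer product is $\circ$, and $[n]=\{1,\dots,n\}$. For matrices and tensors, $\|\cdot\|$ is the root mean square of the entries. The spectral (or Euclidean) and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Logarithms are natural unless a base is shown.

## II. Problem Statement

The unit square is partitioned into $n\times n$ half-open cells. The row index $i$ corresponds to the coordinate $x$, and the column index $j$ to $y$. As in [1], a radio map over $K$ bands is
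$$
\underline X=\sum_{r=1}^R S_r\circ c_r,\qquad S_r\in\mathbb R_+^{n\times n},\quad \operatorname{rank}S_r\le L,\quad c_r\in\mathbb R_+^K. \tag{1}
$$
Let $\mathcal L$ be the set of these tensors. Let $\mathcal B\subset\mathcal L$ consist of those for which all entries of $S_r$, $c_r$ and $\underline X$ lie in $[0,1]$. Every slab has rank at most $\rho:=LR$. Throughout,
$$
n\ge32\text{ is a power of two},\qquad \rho\le n/2,\qquad 0<\varepsilon\le1/32 .
$$

A *route* is a continuous curve in the square. The sensor records all bands in the cells that the route meets. A *design* is a route together with weights $W(i,j)\ge0$ that sum to one and vanish outside those cells. The measurements are entries of $\underline Y=\underline X+\underline N$. The term $\underline N$ is arbitrary, so it may include model mismatch. Put
$$
\|F\|_W^2=\sum_{i,j}W(i,j)F(i,j)^2,\qquad \|\underline N\|_W^2=\frac1K\sum_k\|N_k\|_W^2 .
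$$

A design is **$\varepsilon$-identifying** if any two members of $\mathcal L$ that agree along the route differ, in each band, on at most an $\varepsilon^2$ fraction of the cells. It is **$\varepsilon$-stable** if some estimator satisfies
$$
\|\widehat{\underline X}-\underline X\|\le\varepsilon+3\|\underline N\|_W\qquad\text{for all }\underline X\in\mathcal B\text{ and all }\underline N. \tag{2}
$$
In both definitions the design is fixed first, and the map may depend on it. No smoothness of the SLFs is assumed.

## III. Preliminaries: Max Norm and Sign Patterns

### A. The Max Norm

The max norm $\gamma_2(F)$ is the least $\gamma$ such that $F(i,j)=a_i^\top b_j$ for some vectors with $\|a_i\|_2^2,\|b_j\|_2^2\le\gamma$.

**Fact 1** ([21]). *If $\operatorname{rank}F\le\rho$ and all $|F(i,j)|\le1$, then $\gamma_2(F)\le\sqrt\rho$.*

**Fact 2** (Grothendieck's inequality; see [4]). *If $\gamma_2(F)\le\gamma$, then $F=2\gamma\,\mathbb E[uv^\top]$ for some jointly distributed $u,v\in\{\pm1\}^n$.*

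### B. Sign Patterns

**Fact 3** (Warren's bound [22], in the form given in [23]). *If $M\ge v$, then $M$ real polynomials of degree at most two in $v$ variables have at most $(16eM/v)^v$ sign patterns in $\{-,0,+\}^M$.*

## IV. Proposed Approach

### A. Route Design

Write $n=D2^J$ and $n_t=D2^t$. A *level-$t$ square* is a square of the uniform $n_t\times n_t$ partition. Let $\Omega_0$ contain all $D^2$ level-0 squares.

To obtain $\Omega_{t+1}$, split each square of $\Omega_t$ into four. Keep either its diagonal pair or its antidiagonal pair, according to an independent fair coin. Thus $|\Omega_t|=Dn_t$. The final set $\Omega=\Omega_J$ has $D$ cells in every row and column. Let $W$ be uniform on $\Omega$.

The route snakes through the centers of the level-0 squares, which takes length less than $D$. At each center it tours, depth first, the tree that joins the center of every kept square to the centers of its two children. The tree edges between levels $t$ and $t+1$ have total length $2Dn_t\cdot\sqrt2/(4n_t)=D/\sqrt2$. Each is traversed twice, so
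$$
\text{length}\le D(1+\sqrt2J). \tag{3}
$$

### B. Recovery Criterion

For each band, solve
$$
\widehat X_k\in\arg\min\big\{\|Z-Y_k\|_W^2:\ 0\le Z(i,j)\le1,\ \gamma_2(Z)\le\sqrt\rho\big\}. \tag{4}
$$
If $\underline X\in\mathcal B$, then $X_k$ is feasible by Fact 1. By feasibility and first-order optimality, the error $F=\widehat X_k-X_k$ satisfies
$$
|F(i,j)|\le1,\qquad\gamma_2(F)\le2\sqrt\rho,\qquad\|F\|_W^2\le\langle N_k,F\rangle_W. \tag{5}
$$
In particular, $\|F\|_W\le\|N_k\|_W$.

### C. The General Route Case: Minimal Length

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $D$ be the smallest power of two satisfying*
$$
D\ge\min\Big\{n,\ \frac{C\rho}{\varepsilon^2}\,\log^2n\,\log^2\frac{\log n}{\varepsilon}\Big\}.
$$
*With probability at least $1-e^{-3D}$, the design of Section IV-A satisfies both statements below.*

*(a) For all $\underline X,\underline X'\in\mathcal L$, every band $k$ and every $\tau\ge1$, the set $\mathcal E$ of cells where $X'_k>\tau X_k$ or $X_k>\tau X'_k$ obeys*
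$$
\frac{|\mathcal E|}{n^2}\le2\,\frac{|\mathcal E\cap\Omega|}{|\Omega|}+\varepsilon^2 .
$$

*(b) For all $\underline X\in\mathcal B$ and all $\underline N$, every solution of (4) obeys*
$$
\|\widehat{\underline X}-\underline X\|^2\le\varepsilon^2+8\|\underline N\|_W^2 .
$$

*Hence an $\varepsilon$-identifying and $\varepsilon$-stable design exists with length*
$$
O\Big(\frac{LR}{\varepsilon^2}\,\log^3n\,\log^2\frac{\log n}{\varepsilon}\Big).
$$

Appendix A gives the proof. A direct union bound does not work, because the large-scale shape of the route depends on very few coins. The key observation is that the coins at one scale need only be tested against maps of that same resolution.

**Remark 1.** Part (a) needs no bound on the dynamic range, which is large near emitters. Suppose that, in a given band, the measurements are within a factor $\tau$ of the truth, except for a fraction $\omega$ of arbitrary outliers. Any member of $\mathcal L$ that fits the data in the same sense is then within a factor $\tau^2$ of the truth on all but a fraction $4\omega+\varepsilon^2$ of the cells.

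**Theorem 2.** *Every $\varepsilon$-identifying or $\varepsilon$-stable design has length greater than*
$$
\min\{n/32,\ LR/(1024\varepsilon^2)\}.
$$

The proof is in Appendix B. Since all cells can be visited with length less than $n$, the two theorems determine the optimal length up to a factor polylogarithmic in $n$.

### D. The Straight-Leg Case: Minimal Number of Legs

The route above turns very often, whereas a flight plan usually consists of a few straight segments, or *legs*. Call a leg *oblique* if it is not parallel to an axis. Let $T(n,d)$ be the least number of legs in an $\varepsilon$-stable design whose oblique legs have at most $d$ distinct slopes. The slab sampling of [1] has $d=0$.

**Theorem 3.** *Fix $L$, $R$ and $\varepsilon$. There are $c,C>0$, depending only on $\rho$ and $\varepsilon$, such that for all sufficiently large $n$ we have $n/2\le T(n,0)\le2n$ and*
$$
e^{-Cd}\log n\ \le\ T(n,d)\ \le\ C\big(d+e^{-cd}\log n\big)\qquad\text{for every }d\ge1. \tag{6}
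$$
*Consequently, $T(n,d)=\Theta(\log n)$ for each fixed $d\ge1$, and*
$$
\min_dT(n,d)=\Theta(\log\log n).
$$
*The lower bounds hold for every estimator, already with one emitter of rank one. The upper bounds are attained by (4).*

Appendices C and D prove the lower and upper bounds. The lower bound constructs an emitter that covers a constant fraction of the region but is nearly invisible along the route. The upper bound uses slopes of the form $2^{k/P}$.

**Remark 2.** The obstruction persists without noise. Appendix C also shows that an $\varepsilon$-identifying design needs $\Omega(\log\log n/\log\log\log n)$ legs. This is consistent with [1], because the hidden emitter is not generic. It is also consistent with guarantees for random rows and columns [24], where the matrix is fixed before they are drawn.

**Remark 3.** Straightness matters. The Möbius maps of [10], whose graphs are hyperbolas, give expanders from a bounded number of monotone maps. Combining [8], [10] and [11] removes the dependence of the route length on $n$ for stable recovery, at the price of a higher power of $LR/\varepsilon$.

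### E. Disaggregation

For a decomposition (1), put $\mathbf S=[\operatorname{vec}S_1,\dots,\operatorname{vec}S_R]/n$ and $\mathbf C=[c_1,\dots,c_R]/\sqrt K$. For $0<\kappa\le1$, call the decomposition *$\kappa$-separated* if:

1. the $R$th singular value satisfies $\sigma_R(\mathbf S\mathbf C^\top)\ge\kappa$;
2. $\|\sum_rw_rS_r-Z\|\ge\kappa\|w^-\|_2$ for all $w\in\mathbb R^R$ and all $Z$ of rank at most $L$, where $w^-$ is $w$ with an entry of largest magnitude deleted.

For example, let $S_r=A_rB_r^\top$, where the factors have $L$ columns. Suppose that $[A_1,\dots,A_R]/\sqrt n$, $[B_1,\dots,B_R]/\sqrt n$ and $\mathbf C$ have full column rank and singular values at least $\alpha\in(0,1]$. Then the Eckart–Young theorem gives separation with $\kappa=\alpha^3$.

**Proposition 1.** *Let $\underline X,\widetilde{\underline X}\in\mathcal B$ have decompositions with factor entries in $[0,1]$, the first being $\kappa$-separated. If $\|\widetilde{\underline X}-\underline X\|\le\delta<\kappa^3/(8R^{3/2})$, then, after a permutation,*
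$$
\|\widetilde S_r\circ\widetilde c_r-S_r\circ c_r\|\le16R^2\kappa^{-3}\delta\qquad\text{for all }r.
$$

The proof is in Appendix E. Take $\widetilde{\underline X}$ to be a member of $\mathcal B$ nearest to $\widehat{\underline X}$. The proposition then applies to every $\varepsilon$-stable design with $\delta=2\varepsilon+6\|\underline N\|_W$, provided this is below the stated threshold.

## V. Algorithms and Practical Implementation

The route of Theorem 1 is generated from $O(Dn)$ coin tosses and can be reused for all maps. We give no efficient test that a particular draw is good.

Problem (4) is a convex program with a semidefinite constraint. Indeed, $\gamma_2(Z)\le\gamma$ holds exactly when $Z$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $\gamma$. It can therefore be solved to any prescribed accuracy in polynomial time. The fits in Remark 1 and Section IV-E are nonconvex, and no running time is claimed for them.

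Independent noise is averaged out. Suppose the entries of $\underline N$ are independent, centered and $\sigma$-sub-Gaussian. Then (5), Fact 2 and the maximal inequality over $4^n$ sign pairs give
$$
\mathbb E\|F\|_W^2\le4\sqrt\rho\ \mathbb E\max_{u,v}\langle N_k,uv^\top\rangle_W\le7\sigma\sqrt{\rho/D}.
$$
By (9) below, a good draw of the route satisfies $\mathbb E\|\widehat{\underline X}-\underline X\|^2\le\varepsilon^2+56\sigma\sqrt{\rho/D}$.

The constants in this paper are not optimized, and no simulations are reported.

## VI. Conclusion

One sensor on a fixed route can recover every LL1 radio map, in the senses of Section II, while crossing a number of cells that is optimal up to logarithmic factors. For fixed rank and accuracy, stable recovery needs order $\log\log n$ straight legs, and this many suffice. Two questions remain open. One is whether the length can be both linear in $LR$ and independent of $n$. The other is the sharp dependence of the number of legs on $LR$ and $\varepsilon$.

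## Appendix A: Proof of Theorem 1

If $D=n$, all cells are sampled and the claims follow from (5). Assume $J\ge1$.

For an $n\times n$ matrix $H$, let $\mu_t(H)$ be its average over the cells covered by $\Omega_t$. Thus $\mu_0$ is the full average and $\mu_J$ is the sample average. Call a family $\mathcal H$ of $0/1$ matrices *hereditary* if it is closed under $H(i,j)\mapsto H(\pi(i),\pi'(j))$ for all maps $\pi,\pi':[n]\to[n]$, injective or not.

**Lemma 1.** *Let $\mathcal H$ be hereditary and $m\ge1$. Suppose the following holds for each $t<J$ and each set of $4Dn_t$ level-$(t+1)$ squares: the members of $\mathcal H$ that are constant on every level-$(t+1)$ square take at most $e^{3mn_t}$ patterns on that set. Then, with probability at least $1-2e^{-5mD}$,*
$$
\mu_0(H)\le2\mu_J(H)+16mJ^2/D\qquad\text{for all }H\in\mathcal H. \tag{7}
$$

*Proof.* Condition on $\Omega_t$. First let $H$ be constant on level-$(t+1)$ squares. Then $\mu_{t+1}(H)$ is the average of $Dn_t$ independent variables $Z_e\in[0,1]$, one for each square of $\Omega_t$. Its expectation is $\mu_t(H)$.

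For $0<\theta\le1$, we have $\mathbb Ee^{-\theta Z_e}\le\exp(-\theta(1-\theta/2)\mathbb EZ_e)$. Hence
$$
\Pr\Big[\sum_eZ_e<(1-\theta/2)\sum_e\mathbb EZ_e-z/\theta\Big]\le e^{-z}.
$$
Take $\theta=1/J$ and $z=8mn_t$. Apply a union bound over the patterns on the $4Dn_t$ quarters of the squares of $\Omega_t$. With probability at least $1-e^{-5mn_t}$, every such $H$ satisfies
$$
\mu_{t+1}(H)\ge\Big(1-\frac1{2J}\Big)\mu_t(H)-\frac{8mJ}D. \tag{8}
$$

On this event, (8) holds for *all* $H\in\mathcal H$. To see this, choose a uniformly random representative row in each of the $n_{t+1}$ row intervals. Independently, choose a representative column in each column interval. Replace every row and column of $H$ by its representative.

The resulting matrix $\widetilde H$ belongs to $\mathcal H$ and is constant on level-$(t+1)$ squares, so it satisfies (8). Its expectation on each such square is the average of $H$ there. Both $\mu_t$ and $\mu_{t+1}$ are linear in these averages. Taking expectations therefore proves (8) for $H$.

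Finally, iterate (8), using $(1-1/(2J))^J\ge1/2$ and $\sum_te^{-5mD2^t}\le2e^{-5mD}$. ∎

**Part (a).** The matrices $\mathbf 1[F>0]$ with $\operatorname{rank}F\le2\rho$ form a hereditary family. A member that is constant on level-$(t+1)$ squares is determined by an $n_{t+1}\times n_{t+1}$ submatrix of $F$. The entries of this submatrix are quadratic in $8\rho n_t$ factor variables.

Since $D\ge2\rho$, Fact 3 bounds the number of patterns by $(8eD/\rho)^{8\rho n_t}$. Thus Lemma 1 applies with $m=3\rho\log(8eD/\rho)$.

Apply (7) to $F=X'_k-\tau X_k$ and to $F=X_k-\tau X'_k$. Their positive sets are disjoint, and their union is $\mathcal E$. The total additive term is
$$
96\,\rho J^2\log(8eD/\rho)/D,
$$
which is at most $\varepsilon^2$ when $C$ is large.

**Part (b).** For integers $m\ge1$ and $0\le h\le m$, consider the matrices
$$
H(i,j)=\mathbf 1\big[|a_i^\top b_j|>h\big],\qquad a_i,b_j\in\{\pm1\}^m .
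$$
This family is hereditary, and its pattern count is at most $2^{4mn_t}\le e^{3mn_t}$. Inequality (7) therefore holds for all these families, and for the family in part (a), except with probability
$$
2e^{-5D}+\sum_{m\ge1}2(m+1)e^{-5mD}\le e^{-3D}.
$$
Fix such a design.

Let $|F(i,j)|\le1$ and $\gamma_2(F)\le\gamma:=2\sqrt\rho$. Put $p=\varepsilon^2/12$. For $\delta\in[\varepsilon/2,1]$, set
$$
m=\lceil128\gamma^2\delta^{-2}\log(2/p)\rceil .
$$
Let $F'$ be the average of $m$ independent copies of the matrix $2\gamma uv^\top$ from Fact 2. By Hoeffding's inequality, each entry of $F'-F$ exceeds $\delta/4$ in magnitude with probability at most $p$.

Every realization of $\mathbf 1[|F'|>3\delta/4]$ belongs to one of the families above. Applying (7) and taking expectations gives
$$
\mu_0(|F|>\delta)\le2\mu_J(|F|>\delta/2)+3p+16mJ^2/D .
$$
Multiply by $2\delta$ and integrate over $[\varepsilon/2,1]$. The range $\delta<\varepsilon/2$ contributes at most $\varepsilon^2/4$ to $\|F\|^2$. Hence, for $C$ large,
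$$
\|F\|^2\le8\|F\|_W^2+\frac{\varepsilon^2}2+O\Big(\frac{\rho J^2\log^2(1/\varepsilon)}D\Big)\le8\|F\|_W^2+\varepsilon^2. \tag{9}
$$
Use (5) and average over the bands. The length bound follows from (3). ∎

## Appendix B: Proof of Theorem 2

Let $\ell=\min\{n/32,\rho/(1024\varepsilon^2)\}$. The standing assumptions give $\ell\ge\max\{1,\rho/16\}$. Suppose the route has length at most $\ell$.

An arc of length $1/n$ meets at most four cells, so the route meets at most $8\ell n$ cells. Hence at least $n/2$ rows contain at most $16\ell$ visited cells each.

Let $q=\lfloor n/(32\ell)\rfloor\ge n/(64\ell)$. Since $\rho q\le n/2$, we can choose $\rho$ disjoint groups of $q$ such rows. For each group, at least $n/2$ columns contain no visited cell of that group. This gives $\rho$ disjoint product sets that the route misses.

Sum their indicators $L$ at a time to form $S_1,\dots,S_R$, and take every $c_r$ to be the all-ones vector. The resulting $0/1$ map lies in $\mathcal B$ and vanishes along the route. It equals one on a fraction at least
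$$
\frac{\rho q}{2n}\ge\frac{\rho}{128\ell}\ge8\varepsilon^2
$$
of the cells. It gives the same data as the zero map. An $\varepsilon$-identifying design would force this fraction to be at most $\varepsilon^2$, and an $\varepsilon$-stable design at most $4\varepsilon^2$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 3

Let a product set $\mathcal I\times\mathcal J$ contain a fraction $A$ of the cells and have total weight $w$. Its indicator, repeated over the bands, lies in $\mathcal B$. With noise equal to its negative, it gives the same data as the noiseless zero map. Thus (2) implies $\sqrt A\le2\varepsilon+3\sqrt w$, and so
$$
A\le1/128+18w. \tag{10}
$$
Fewer than $n/2$ axis-parallel legs leave a product set with $A\ge1/4$ and $w=0$. This proves $T(n,0)\ge n/2$.

Now consider an $\varepsilon$-stable design with $T$ legs and at most $d\ge1$ oblique slopes. We may assume $T\le n/128$, since otherwise the bounds are immediate.

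*Step 1: removing extreme slopes.* Call a leg *regular* if its slope has magnitude in $[1/(64T),64T]$. Any other leg lies within at most $n/(64T)+2$ rows, or within that many columns. Mark these rows and columns. At most $n/32$ are marked in total.

Each regular leg lies on a line $y=\phi(x)=s_lx+b_p$, with $l\in[d]$ and $p\in[T]$. If necessary, pad the lists with slopes $1$ and intercepts $0$.

*Step 2: an almost invariant random affine map.* Let $M=2^{14}$. For a multi-index $\alpha$, write $s^\alpha=\prod_ls_l^{\alpha_l}$. Choose $\alpha\in[M]^d$ and all $z_{\alpha',p}\in[M]$ independently and uniformly. Define
$$
g(x)=s^\alpha x+\sum_{\alpha'\in[M]^d}\sum_{p=1}^Tz_{\alpha',p}\,s^{\alpha'}b_p .
$$
There are $B=M^{d+TM^d}$ parameter values. The slope of $g$ has magnitude in $[\Lambda^{-1},\Lambda]$, where $\Lambda=(64T)^{dM}$.

Replacing $g$ by $g(\phi(\cdot))$ adds one to $z_{\alpha,p}$ and then adds one to $\alpha_l$. This operation on parameters is injective, and it leaves the parameter box with probability at most $2/M$. So the laws of $g$ and $g(\phi(\cdot))$ are within $2/M$ in total variation (TV).

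*Step 3: passing to the grid.* Let $\Delta=M\Lambda/n$, and let $U$ be uniform on $[0,1]$ and independent of $g$. Let $P_x$ be the law of $\lfloor g(x)/\Delta+U\rfloor$. Using the same $g$ and $U$ for two points shows that
$$
\mathrm{TV}(P_x,P_{x'})\le\Lambda|x-x'|/\Delta=n|x-x'|/M .
$$
Let $x_i$ be the center of the $i$th grid interval. If a regular leg meets cell $(i,j)$, this bound and Step 2 give
$$
\mathrm{TV}(P_{x_i},P_{x_j})\le3/M. \tag{11}
$$

On the other hand, the supports of $P_{x_i}$ and $P_{x_j}$ intersect only if $|g(x_i)-g'(x_j)|<2\Delta$ for two possible maps $g,g'$. For fixed $i,g,g'$, at most $5M\Lambda^2$ indices $j$ qualify. Suppose that
$$
n\ge40M\Lambda^2B^2. \tag{12}
$$
Then the supports are disjoint for at least $7/8$ of all pairs $(i,j)$.

*Step 4: random hyperplane rounding.* Let $(G_v)_{v\in\mathbb Z}$ be independent standard Gaussians, and put $\zeta_i=\sum_v\sqrt{P_{x_i}(v)}\,G_v$. Let $\mathcal I$ contain the unmarked rows with $\zeta_i>0$. Let $\mathcal J$ contain the unmarked columns with $\zeta_j<0$.

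The probability of $\{\zeta_i>0>\zeta_j\}$ is the angle between $\sqrt{P_{x_i}}$ and $\sqrt{P_{x_j}}$, divided by $2\pi$. It equals $1/4$ when the supports are disjoint. Under (11) it is at most $\frac14\sqrt{6/M}\le M^{-1/2}$. Therefore
$$
\mathbb EA\ge\frac7{32}-\frac1{32}=\frac{24}{128},\qquad\mathbb Ew\le\frac1{128}.
$$
This contradicts (10), so (12) fails.

Taking logarithms gives $\log n\le e^{Cd}T$ for an absolute constant $C$. Every design has at most $T$ slopes, so we may also take $d=T$. This gives $T=\Omega(\log\log n)$. ∎

*Proof of Remark 2.* Repeat the construction with $d=T$ and $M=(32T)^2$, assuming (12). Each leg meets at most $2n$ cells. The expected number of visited cells in $\mathcal I\times\mathcal J$ is therefore at most $2nT/\sqrt M=n/16$.

Delete the rows containing these cells. The remaining product set is missed entirely and has expected area at least $1/8$. This is impossible for an $\varepsilon$-identifying design. So (12) fails, which gives $\log\log n=O(T\log(2T))$. ∎

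## Appendix D: Proof of the Upper Bounds in Theorem 3

For $d=0$, sweep all rows and use uniform weights. Now let $d\ge1$. Put
$$
\eta=\big(\varepsilon^2/(576\rho)\big)^2,\qquad \mathrm e(x)=\exp(2\pi\mathrm ix),
$$
and assume $n\ge1/\eta$. Constants below may depend on $\eta$. Norms of functions are $L^2(\mathbb R)$ norms.

*Step 1: reduction to a mixing inequality.* We will construct a measure $\nu$ on chords of the square such that
$$
\Big|\int f(x)g(y)\,d\nu-\int f\int g\Big|\le36\sqrt\eta\,\|f\|\|g\| \tag{13}
$$
whenever $f$ and $g$ are supported on $[0,1]$ and constant on grid intervals.

Let $W$ consist of the normalized cell masses of $\nu$. By (13), the total mass is within $36\sqrt\eta$ of one. Hence $n\|W-\mathbf 1\mathbf 1^\top/n^2\|_2\le144\sqrt\eta$.

We now argue as in [8]. If $F(i,j)=a_i^\top b_j$ with $\|a_i\|_2^2,\|b_j\|_2^2\le2\sqrt\rho$, then $F(i,j)^2=(a_i\otimes a_i)^\top(b_j\otimes b_j)$. It follows that
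$$
\big|\|F\|^2-\|F\|_W^2\big|\le144\sqrt\eta\cdot4\rho=\varepsilon^2 .
$$
By (5), the design is $\varepsilon$-stable.

*Step 2: slopes.* Let $P$ be the largest power of two not exceeding $\max\{1,e^{\eta^2d/4}/4\}$. Then $e^{\eta^2d/4}/8\le P\le2^d$. There are $k_1,\dots,k_d\in\{0,\dots,P-1\}$ such that
$$
\Big|\frac1d\sum_l\mathrm e(ak_l/P)\Big|\le\eta\qquad(a=1,\dots,P-1). \tag{14}
$$
Indeed, for random $k_l$, each inequality fails with probability at most $4e^{-\eta^2d/4}$. Set $s_l=2^{k_l/P}\in[1,2)$.

*Step 3: intercepts.* Let $q=\lceil C_1(1+\log n/(dP))\rceil$, with $C_1$ large. Draw $b_{l,p}$ independently and uniformly from $[-2,1]$, for $l\in[d]$ and $p\in[q]$. With $b$ denoting one such variable, define
$$
m_l(\xi)=\frac1q\sum_p\mathrm e(b_{l,p}\xi)-\mathbb E\,\mathrm e(b\xi),\qquad
\psi(\xi)=\frac1d\sum_l|m_l(\xi)|,\qquad
\psi_Q(\xi)=\frac1Q\sum_{k=0}^{Q-1}\psi(2^{k/Q}\xi).
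$$

**Lemma 2.** *With positive probability, $\psi_P(\xi)\le\eta^2$ for all $|\xi|\le n^2$.*

*Proof.* Put $\beta=\eta^2/8$. Since $\psi$ is even, we consider $\xi>0$. We first show that
$$
\Pr[\psi_Q(\xi)>7\beta]\le e^{-\beta^2dqQ}\qquad\text{if }\xi\ge(4Q)^Q/\beta^2. \tag{15}
$$

Consider a sum $\sum_{k<Q}\epsilon_k2^{k/Q}$ with $\epsilon_k\in\{0,\pm1\}$ not all zero. It is a nonzero algebraic integer, because $z^Q-2$ is irreducible. Its conjugates have modulus at most $2Q$, and its norm is a nonzero integer. So its modulus is at least $(2Q)^{-Q}$.

We use this in the Riesz product proof of Rudin's inequality. Fix $u_k\in\{\pm1,\pm\mathrm i\}$ and put $w_k=\operatorname{Re}\big(u_k\mathrm e(2^{k/Q}b\xi)\big)$. By convexity, $e^{\beta w_k}\le(1+w_k\tanh\beta)\cosh\beta$.

Expand $\prod_k(1+w_k\tanh\beta)$ into exponentials. The constant term is one, and the coefficients have total modulus at most $2^Q$. Since $|\mathbb E\,\mathrm e(b\omega)|\le1/|\omega|$,
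$$
\mathbb E\,e^{\beta\sum_kw_k}\le e^{\beta^2Q/2}\big(1+(4Q)^Q/\xi\big)\le e^{2\beta^2Q}.
$$
For fixed coefficients $u_{l,k}\in\{\pm1,\pm\mathrm i\}$, independence and Markov's inequality now give
$$
\Pr\Big[\sum_{l,p,k}\operatorname{Re}\big(u_{l,k}\mathrm e(2^{k/Q}b_{l,p}\xi)\big)>4\beta dqQ\Big]\le e^{-2\beta^2dqQ}.
$$
There are $4^{dQ}\le e^{\beta^2dqQ}$ choices of coefficients. Every complex $z$ satisfies $|z|\le\sqrt2\max_u\operatorname{Re}(uz)$, and the expectation subtracted in $m_l$ has modulus at most $\beta$. Since $4\sqrt2+1<7$, this proves (15).

Next let $j_0=\lceil\log_2(4/\beta^2)\rceil$. For $j_0\le j\le2\log_2n$, let $Q_j$ be the largest power of two $Q\le P$ with $(4Q)^Q/\beta^2\le2^j$. There are two cases.

- If $Q_j=P$, then $dqQ_j\ge C_1\log n$.
- If $Q_j<P$, maximality gives $j\le2Q_j\log_2(8P)+\log_2\beta^{-2}=O(dQ_j)$.

In both cases, $\beta^2dqQ_j\ge10j$ when $C_1$ is large.

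The function $\psi_{Q_j}$ is $60$-Lipschitz. Apply (15) on a $\beta/60$-net of $[2^j,2^{j+2}]$ with at most $4^j$ points. Except with probability $\sum_{j\ge1}4^je^{-10j}<1/2$, we obtain $\psi_{Q_j}\le8\beta$ on this interval for every $j$.

For $\xi\in[2^j,2^{j+1})$, the number $\psi_P(\xi)$ is the average of $\psi_{Q_j}(2^{k/P}\xi)$ over $0\le k<P/Q_j$. It is therefore at most $8\beta=\eta^2$.

It remains to treat $\xi<2^{j_0}$. Equicontinuity and the law of large numbers give
$$
\mathbb E\sup_{|\xi|\le2^{j_0+1}}|m_1(\xi)|\to0\qquad(q\to\infty).
$$
This expectation also bounds $\mathbb E\sup\psi$ on the same range, for every $d$. For $C_1$ large, Markov's inequality gives $\psi\le\eta^2$ there with probability greater than $1/2$. ∎

*Step 4: proof of (13).* Fix intercepts as in Lemma 2. Let $\nu$ put the measure $3\,dx/(dq)$ on each line $y=s_lx+b_{l,p}$, restricted to the square. For $s\in[1,2)$, we have $3\,\mathbb E\int f(x)g(sx+b)\,dx=\int f\int g$. By Plancherel's theorem, the left side of (13) is therefore at most three times
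$$
\frac1d\sum_l\int|\hat g(\xi)|\,|\hat f(-s_l\xi)|\,|m_l(\xi)|\,d\xi. \tag{16}
$$
Recall that $|m_l|\le2$, and split the integral into three parts.

(i) *The range $|\xi|>n^2$.* Here $|\hat g(\xi)|\le|G(\xi)|/(\pi|\xi|)$, where $G$ is $n$-periodic and $\int_0^n|G|^2=n^2\|g\|^2$. So $\int_{|\xi|>n^2}|\hat g|^2\le\|g\|^2/n$. This part of (16) is at most $2\sqrt\eta\,\|f\|\|g\|$.

(ii) *The range $|\xi|\le n^2$ with $\psi(\xi)\le\eta$.* Here $d^{-1}\sum_l|m_l|^2\le2\eta$. By Cauchy–Schwarz, this part is at most $\sqrt{2\eta}\,\|f\|\|g\|$.

(iii) *The remaining set $\mathcal Z$.* Fix a sign and $\theta\in[0,1)$. For $k\in\mathbb Z$, put
$$
\xi_k=\pm2^{(k+\theta)/P},\qquad u(k)=|\xi_k|^{1/2}|\hat g(\xi_k)|\mathbf 1_{\mathcal Z}(\xi_k),\qquad v(k)=|\xi_k|^{1/2}|\hat f(-\xi_k)|.
$$
For $a\in\mathbb Z$ and $0\le k<P$, set
$$
u_a(k)=u(aP+k),\qquad v_a(k)=v(aP+k)+v((a+1)P+k).
$$
By Lemma 2, each $u_a$ has at most $\eta P$ nonzero entries. By (14), the average of the cyclic shifts by $k_l$ is within $\eta$, in operator norm, of the projection onto constants. Since $u,v\ge0$,
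$$
\frac1d\sum_l\sum_ku(k)v(k+k_l)\le(\sqrt\eta+\eta)\sum_a\|u_a\|_2\|v_a\|_2\le4\sqrt\eta\,\|u\|_2\|v\|_2 .
$$
Also $|\xi_k|^{1/2}|\hat f(-s_l\xi_k)|\le v(k+k_l)$. Integrate with respect to $(\log2)\,d\theta/P$, sum over both signs, and apply Cauchy–Schwarz. This part of (16) is at most $8\sqrt\eta\,\|f\|\|g\|$.

Since $3(2+\sqrt2+8)<36$, inequality (13) follows.

Consecutive chords can be joined along the boundary by at most three axis-parallel legs. The route thus has at most $4dq=O(d+e^{-\eta^2d/4}\log n)$ legs. Taking $d=\lceil4\eta^{-2}\log\log n\rceil$ gives $O(\log\log n)$. ∎

## Appendix E: Proof of Proposition 1

Put $s=\kappa/(2\sqrt R)$, so that $\delta<s^3\le\kappa/2$. The columns of $\mathbf S,\mathbf C,\widetilde{\mathbf S},\widetilde{\mathbf C}$ have Euclidean norm at most one. Also $\|\widetilde{\mathbf S}\widetilde{\mathbf C}^\top-\mathbf S\mathbf C^\top\|_F\le\delta$. The first separation condition therefore gives
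$$
\sigma_R(\mathbf S)\ge2s,\qquad\sigma_R(\widetilde{\mathbf S})\ge s,\qquad\sigma_R(\widetilde{\mathbf C})\ge s .
$$

Multiplying by the pseudoinverse of $\widetilde{\mathbf C}^\top$ gives $\widetilde{\mathbf S}=\mathbf SG+E$ with $\|E\|_F\le\delta/s$. Let $G_0$ retain only an entry of largest magnitude in each column of $G$. The second separation condition gives $\|G-G_0\|_F\le\delta/(s\kappa)$. Hence
$$
\widetilde{\mathbf S}=\mathbf SG_0+E',\qquad\|E'\|_F\le\delta/s^2<s .
$$
It follows that $G_0$ is invertible, so it is a scaled permutation matrix.

Next,
$$
\mathbf S(G_0\widetilde{\mathbf C}^\top-\mathbf C^\top)=\widetilde{\mathbf S}\widetilde{\mathbf C}^\top-\mathbf S\mathbf C^\top-E'\widetilde{\mathbf C}^\top .
$$
The right side has Frobenius norm at most $2\sqrt R\,\delta/s^2$. Thus $\|G_0\widetilde{\mathbf C}^\top-\mathbf C^\top\|_F\le\sqrt R\,\delta/s^3$.

Each pair of terms matched by $G_0$ therefore differs by at most
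$$
\sqrt R\,\delta/s^3+\delta/s^2\le16R^2\kappa^{-3}\delta .\qquad∎
$$
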